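# Risk Guarantees for Slack and Margin Re-scaling in Structured Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsochantaridis, Joachims, Hofmann and Altun (2005) give four ways of building a loss function into a support vector machine: re-scale either the margin or the slack, and penalize the slack either linearly or quadratically. None of the four is consistent in general. We ask how far from optimal each can be with unlimited data, and determine the worst case over metric losses exactly. Three of the formulations stay within twice the Bayes risk, and this factor is sharp. For slack re-scaling with linear penalties, we prove that the risk of any discriminant function is at most twice the Bayes risk plus four times its excess expected slack. This holds although the optimal expected slack can exceed the Bayes risk by an arbitrary factor. The fourth formulation, slack re-scaling with quadratic penalties, has no constant guarantee. Its worst-case factor on $k\ge3$ outputs is exactly $k$, and for the Hamming loss on sequences of length $T$ it is $(\frac12+o(1))\ln T/\ln\ln T$.

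## 1. Introduction

We study what the structured support vector machine (SVM) predicts when neither the sample size nor the feature map limits its accuracy. Tsochantaridis et al. (2005) define four loss-sensitive programs, $\mathrm{SVM}_1^{\Delta m}$, $\mathrm{SVM}_2^{\Delta m}$, $\mathrm{SVM}_1^{\Delta s}$ and $\mathrm{SVM}_2^{\Delta s}$. The superscript says whether the loss $\Delta$ re-scales the margin, as in Taskar et al. (2004), or the slack. The subscript is the power of the slack in the objective. Each program is justified by the fact that its penalty bounds the empirical risk from above. This leaves open whether the minimizers of the four bounds predict equally well.

We approach this question through the ratio between the risk of a minimizer and the Bayes risk, assuming that $\Delta$ is a metric. The Hamming loss, the tree loss of a taxonomy, and the $F_1$ loss on binary parse trees are all metrics. A natural benchmark is the nearest neighbor rule, whose limiting ratio is at most two (Cover and Hart, 1967; Cover, 1968).

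Earlier work concentrates on whether the ratio equals one. Already the multiclass SVM fails this test (Zhang, 2004; Tewari and Bartlett, 2007; Liu, 2007), and so do its structured extensions (McAllester, 2007; Mao et al., 2023). The closest work is that of Nowak-Vila et al. (2022) on $\mathrm{SVM}_1^{\Delta m}$. They give a necessary condition for consistency, and prove consistency for metric losses when one output has probability above one half. Fei and Luo (2026) show that the necessary condition is not sufficient. For this one formulation, a factor of two follows immediately from known facts, which we recall in Proposition 1.

Osokin et al. (2017) and Struminsky et al. (2018) quantify inconsistency additively, with explicit bounds for a least squares surrogate. Slack re-scaling has mostly been studied from the computational side (Sarawagi and Gupta, 2008; Choi et al., 2016) or as a convex extension of a set function (Blaschko, 2016). We know of no published multiplicative guarantee for slack re-scaling or for either quadratic program.

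We find that re-scaling the slack and squaring it each preserve the factor two, whereas doing both makes the ratio unbounded. We also show that slack re-scaling, unlike $\mathrm{SVM}_1^{\Delta m}$, can reject an output whose probability is arbitrarily close to one.

Section 2 sets up the problem and treats margin re-scaling. Section 3 proves matching upper and lower bounds for slack re-scaling, and Section 4 specializes them.

## 2. Large Margin Learning with Unlimited Data

Throughout, $\mathcal Y$ is a set of $k\ge3$ outputs, $\Delta$ is a metric on $\mathcal Y$, and $t_+=\max\{t,0\}$.

### 2.1 Penalties and Risks

Fix an input $\mathbf x$. Let $p$ be the conditional distribution of the output, and let $v_y=F(\mathbf x,y)$ be the scores of a discriminant function. A *prediction* of $v$ is any $\hat y\in\arg\max_y v_y$. We write

$$R(\hat y)=\sum_y p_y\Delta(y,\hat y),\qquad R^*=\min_y R(y)=R(y^*).$$

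Eliminating the slack variables gives the following penalties, for $\nu\in\{1,2\}$:

$$
\begin{aligned}
\mathrm{SVM}_\nu^{\Delta m}:&\quad \ell(v,y)=\Big(\max_{y'\in\mathcal Y}\big\{\Delta(y,y')^{1/\nu}+v_{y'}-v_y\big\}\Big)^\nu,\\
\mathrm{SVM}_\nu^{\Delta s}:&\quad \ell(v,y)=\max_{y'\in\mathcal Y}\ \Delta(y,y')\,(1+v_{y'}-v_y)_+^\nu .
\end{aligned}
$$

Put $L(v)=\sum_y p_y\ell(v,y)$ and $L^*=\min_{v\in\mathbb R^{\mathcal Y}}L(v)$. The minimum exists, since it is the value of a linear or convex quadratic program that is bounded below.

The *risk ratio* of a formulation for the loss $\Delta$ is the least $\rho$ such that $R(\hat y)\le\rho R^*$ for every $p$, every minimizer $v$ of $L$, and every prediction $\hat y$ of $v$. Averaging over $\mathbf x$ turns such a bound into one for the overall risk.

Given $v$ and $\hat y$, we abbreviate

$$u_y=v_{\hat y}-v_y\ge0,\qquad s_y=\Delta(y,\hat y),\qquad r_y=\Delta(y,y^*).$$

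When a pair $(y,y')$ is under discussion, we drop the subscripts, use primes for the quantities of $y'$, and write $d=\Delta(y,y')$.

### 2.2 Margin Re-scaling

The linear case rests on a known choice of scores (Nowak-Vila et al., 2022; Fei and Luo, 2026).

**Proposition 1 ($\mathrm{SVM}_1^{\Delta m}$)** *For every $v$, $R(\hat y)\le 2R^*+L(v)-L^*$.*

**Proof** We have $R(\hat y)\le L(v)$. By the triangle inequality, the scores $-r_y$ incur a penalty of at most $2r_y$ at $y$. Hence $L^*\le2R^*$. ∎

For quadratic penalties the same reasoning gives a factor of four. Pairing the outputs by means of the dual solution recovers the factor two.

**Proposition 2 ($\mathrm{SVM}_2^{\Delta m}$)** *For every $v$, $\sqrt{R(\hat y)}\le\sqrt{2R^*}+\sqrt{3(L(v)-L^*)}$.*

**Proof** The slacks $\xi_y=\sqrt{\ell(v,y)}$ belong to the polyhedron

$$Z=\{\zeta:\ \zeta_y+\zeta_{y'}\ge2\sqrt{\Delta(y,y')}\ \text{ for all } y,y'\}.$$

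Conversely, for $\zeta\in Z$ the scores $-\zeta/2$ have slacks at most $\zeta$. Thus $L^*=\min_{\zeta\in Z}\sum_y p_y\zeta_y^2$. Let $\zeta$ attain this minimum and put $e_y=|\xi_y-\zeta_y|$. First-order optimality gives $\sum_y p_ye_y^2\le L(v)-L^*$.

There are Lagrange multipliers $\mu_{yy'}=\mu_{y'y}\ge0$, supported on pairs with $\zeta+\zeta'=2\sqrt d$, such that $p_y\zeta_y=\sum_{y'\ne y}\mu_{yy'}$. The constraints with $y=y'$ do not contribute, because they are tight only when $\zeta_y=0$. For each unordered pair with $\mu>0$, give its members the weights $\mu/\zeta$ and $\mu/\zeta'$. The weights of an output with $\zeta_y>0$ sum to $p_y$.

Order each pair so that $\zeta\le\zeta'$. The definition of the slacks gives $\sqrt{s_y}\le\xi_y-u_y$ and $u'\ge\sqrt d-\xi$. Therefore

$$\sqrt s\le\zeta+e,\qquad \sqrt{s'}\le\xi+\xi'-\sqrt d\le\sqrt d+(e+e').$$

Since $\zeta\zeta'\le d\le r+r'$, the main terms and the error terms satisfy

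$$\frac\mu\zeta\zeta^2+\frac\mu{\zeta'}d\le\frac{2\mu d}{\zeta'}\le2\Big(\frac\mu\zeta r+\frac\mu{\zeta'}r'\Big),\qquad
\frac\mu\zeta e^2+\frac\mu{\zeta'}(e+e')^2\le3\Big(\frac\mu\zeta e^2+\frac\mu{\zeta'}e'^2\Big).$$

An output with $\zeta_y=0$ has $\sqrt{s_y}\le e_y$ and keeps its weight $p_y$. Minkowski's inequality, applied to all these weighted terms, proves the claim. ∎

## 3. Risk Bounds for Slack Re-scaling

The proof of Proposition 1 has no counterpart for slack re-scaling, since $L^*/R^*$ is unbounded (Proposition 9). We will instead use the conditions that an optimal score vector must satisfy.

Multiplying $\Delta$ by a constant multiplies both $R$ and $L$ by that constant. This is the scaling invariance observed by Tsochantaridis et al. (2005). The upper bounds are trivial when $\hat y=y^*$, so in Sections 3.1 and 3.2 we normalize $\Delta(\hat y,y^*)=1$. Then

$$|1-r_y|\le s_y\le1+r_y.\tag{1}$$

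### 3.1 Linear Penalties

We will construct an explicit change of the scores that lowers $L$ whenever $R(\hat y)>2R^*$. The change has two parts. One raises the scores of outputs near $y^*$. The other closes part of the gap $u_y$ to the top score, and fades with the distance from $y^*$.

For the first part, define

$$h(r,\tau)=\frac{1-r-(1-\tau)_+^2}{\tau},\qquad G(r,\sigma)=\sup\{h(r,\tau):\tau\ge\sigma,\ \tau>0\}.$$

Thus $h$ equals $2-\tau-r/\tau$ for $\tau\le1$, and $(1-r)/\tau$ for $\tau\ge1$. The function $G$ is nonincreasing in both arguments.

**Lemma 3** *Let $r,r'\in[0,1]$ and $\sigma\ge0$.*

*(a) $0\le G(r,\sigma)\le2-2\sqrt r$ and $\sigma G(r,\sigma)\le1-r$.*

*(b) If $r\le\frac12$ and $\sigma\ge1-r$, then $G(r,\sigma)\le1-r^2-r^3$.*

*(c) If $\sigma\le\tau$, then $G(r,\sigma)-G(r,\tau)\le(1-r)\int_\sigma^\tau\min\{1,z^{-2}\}\,dz$.*

*(d) If $d>0$ and $1-r\le d\le r+r'$, then $G(r,d)-G(r',d)\ge1-2r/d$.*

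**Proof** For (a), note that $h\to0$ as $\tau\to\infty$, that $\tau+r/\tau\ge2\sqrt r$, and that $\tau h\le1-r$.

For (b), $h$ is nonincreasing for $\tau\ge1$, so we need only consider $\tau=1-e$ with $0\le e\le r$. There $h\le1+e-r(1+e+e^2)$. This bound is nondecreasing in $e$ when $e\le r\le\frac12$, and equals $1-r^2-r^3$ at $e=r$.

Part (c) follows from $\partial_\tau h\ge-(1-r)\min\{1,\tau^{-2}\}$.

For (d), put $b=d-r$. Then $b\le r'\le1$ and $b\le2d-1\le d^2$, so $h(b,\cdot)$ is nonincreasing on $[d,\infty)$. Hence $G(r',d)\le h(b,d)$, while $G(r,d)\ge h(r,d)=h(b,d)+1-2r/d$. ∎

The complete change of scores is given by

$$
\omega(r)=\begin{cases}\frac{1+r}2,&r\le1,\\[2pt] \frac2{1+r},&r>1,\end{cases}
\qquad
\psi(r,\sigma,u)=\begin{cases}G(r,\sigma)+\omega(r)\,u,&r\le1,\\[2pt] \omega(r)\,\big(u-1+\omega(r)\big)_+,&r>1.\end{cases}
$$

The function $\psi$ is nonnegative and 1-Lipschitz in $u$. It will be evaluated at $\sigma_y=\ell(v,y)/(1+u_y)$. The next lemma, which is the main step, describes its effect on an active margin constraint.

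**Lemma 4** *Let $d>0$ and $r,r',\sigma,\sigma',u,u'\ge0$ satisfy*

$$\sigma\ge|1-r|,\quad \sigma'\ge|1-r'|,\quad d\le r+r',\quad d\le\sigma+\sigma',\quad \sigma'\ge d(1-u).\tag{2}$$

*Write $\bar s=\min\{\sigma,1+r\}$, $\psi=\psi(r,\sigma,u)$ and $\psi'=\psi(r',\sigma',u')$. If $\sigma(1+u)=d(1+u-u')$, then*

$$\bar s-2r\le d\,(\psi-\psi').$$

**Proof** Put $S=r+r'$, $a=1-r$, $a'=1-r'$, $\omega=\omega(r)$, $\omega'=\omega(r')$, and

$$\alpha=\frac{u'}{1+u}=1-\frac\sigma d\in[0,1],\qquad g=\frac{\bar s-2r}d .$$

We have to show that $g+\psi'\le\psi$.

When $r'\le1$, let $c(t)=\omega't-a'/2$ and $q=2\omega'a'=1-r'^2$. Since $\omega'+a'/2=1$ and $\bar s\le\sigma$,

$$g+\psi'\le1-2r/d+G(r',\sigma')+\alpha\,c(u).\tag{3}$$

When $r'>1$, we substitute $u'=\alpha+\alpha u$ and use $\omega'\le1$ to obtain

$$g+\psi'\le\max\{g,\ g+\omega'-\sigma/d\}+\alpha\omega'u.\tag{4}$$

*Case I: $r\le1$, $r'\le1$.* Let $t=(1-\sigma'/d)_+$ and $\gamma=\sigma/d=1-\alpha$. By (2), $t\le u$ and $t\le\gamma$. Lemma 3(c,d) and $\sigma\le d$ give

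$$1-2r/d+G(r',\sigma')\le G(r,\sigma)+a'dt .$$

By (3), it remains to show that $a'dt+\alpha c(u)\le\omega u$. Since $\sigma\ge a$ and $d\le2$, we have $\alpha\omega'\le\alpha\le1-a/2=\omega$. It therefore suffices to prove this inequality with $t$ in place of $u$.

For $t=0$ it is clear. For $t>0$ we have $c(t)\le t\,(\omega'-a'/(2\gamma))$, so after division by $t$ it is enough that

$$a'd+\frac a2\le\gamma\omega'+\frac{a'}{2\gamma}.\tag{5}$$

As $d\le2\omega'-a$, the left side is at most $q+a(\frac12-a')$. If $a'\ge\frac12$, this is at most $q\le\sqrt q$, and the right side is at least $\sqrt q$ by the AM-GM inequality. If $a'<\frac12$, then $a\le\gamma d\le2\gamma\omega'$ bounds the left side by $\gamma\omega'+q(1-\gamma)$. Now (5) follows from $q\le2a'$ and $4\gamma(1-\gamma)\le1$.

*Case II: $r>1$, $r'\le1$.* Write $G'=G(r',\sigma')$ and

$$\kappa=1-\omega,\qquad t_0=\frac{r-1}S,\qquad t=\max\Big\{t_0,\,1-\frac{\sigma'}d\Big\},\qquad\zeta=t-t_0 .$$

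Direct computation gives

$$t_0=\kappa+\frac{\kappa a'}S=\frac{2\kappa}{\omega S}.\tag{6}$$

From (2) and (6) we get $\alpha\le1-t\le\omega$ and $0\le\zeta\le2r'/S$. Lemma 3(a) gives $G'(1-t)\le G'\sigma'/d\le a'/d$. Hence

$$1-2r/d+G'\le G't+1-(2r-a')/S=\zeta-(1-G')t .$$

Moreover $\alpha c(u)\le(1-t)c(t)_++\omega(u-t)_+$. We claim that

$$\kappa\,(\zeta-\omega a'/S)_++(1-t)\,c(t)_+\le(1-G')\,t.\tag{7}$$

Granting this, (3) yields

$$g+\psi'\le\zeta-\kappa(\zeta-\omega a'/S)_++\omega(u-t)_+ .$$

If $\zeta=0$, the right side is at most $\omega(u-\kappa)_+=\psi$, because $t\ge\kappa$. If $\zeta>0$, then $t=1-\sigma'/d\le u$. The right side is then at most $\omega(\zeta+\kappa a'/S+u-t)$, which equals $\omega(u-\kappa)=\psi$ by (6).

To prove (7), observe that

$$(1-t)c(t)=t-\omega't^2-a'/2\le(1-\sqrt q)\,t.\tag{8}$$

Suppose first that $r'\le\frac12$, and put $\eta=r'^2(1+r')/2$. Lemma 3(b) gives $1-G'\ge2\eta$. Since $(1+r')(1+\sqrt q)\ge(1+r')(2-r')\ge2$, we have $1-\sqrt q=r'^2/(1+\sqrt q)\le\eta$. So the second term of (7) is at most $\eta t$. For the first term,

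$$S\zeta(1-\eta)\le2r'\sqrt q=2\sqrt{2\eta a'}\le\omega a'+2\eta/\omega .$$

With (6), this gives $\kappa(\zeta-\omega a'/S)\le\eta(\kappa\zeta+t_0)\le\eta t$, and (7) follows.

Suppose now that $r'>\frac12$. The first term of (7) is at most $\kappa\zeta\le\kappa(t-\kappa)\le t^2/4$. By Lemma 3(a),

$$G'\le\frac{2a'}{1+\sqrt{r'}}\le\sqrt{a'}<\frac34 .$$

Since $t\le1$, this settles (7) when $c(t)\le0$. Otherwise, the identity in (8) and $\omega'\ge\frac34$ bound the left side of (7) by $t-(t^2+a')/2\le(1-\sqrt{a'})\,t\le(1-G')t$.

*Case III: $r\le1$, $r'>1$.* From $\sigma\ge a$ and $d\le1+r'$ we get $\alpha\le1-a\omega'/2$. Hence $\alpha\omega'\le\omega'(1-a\omega'/2)\le1-a/2=\omega$. It remains to bound both entries of the maximum in (4) by $G(r,\sigma)$.

For the first entry we may assume $g>0$, so that $\sigma>0$. Since $\bar s-2r\le a-(1-\sigma)_+$, we have $g\le(\bar s-2r)/\sigma\le h(r,\sigma)$.

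For the second entry, put $\tau=\max\{\sigma,1+r\}$. Then $2-a\le\tau\le S$ and $\bar s-\sigma-2r\le a-\tau\le0$. Therefore

$$g+\omega'-\frac\sigma d\le\frac2{S+a}-\frac{\tau-a}S=\frac aS+\frac{S(2-\tau)-a\tau}{S(S+a)}\le\frac aS+\frac{a(S-\tau)}{S\tau}=\frac a\tau .$$

The last expression is $h(r,\tau)\le G(r,\sigma)$.

*Case IV: $r>1$, $r'>1$.* Here $g\le-(r-1)/S$, and

$$g+\omega'-\frac\sigma d\le\omega'-\frac{2r}S=-\frac{2r'}{1+r'}\cdot\frac{r-1}S\le-\frac{r-1}S .$$

Also $\alpha\le1-(r-1)/S=(1+r')/S$, so $\alpha\omega'\le2/S$. By (4), $g+\psi'\le\frac2S\big(u-\frac{r-1}2\big)$. This is at most $\psi$, because $2/S\le\omega$ and $(r-1)/2\ge1-\omega$. ∎

To take a step of fixed length, we must also control the inactive constraints.

**Corollary 5** *With the notation of Lemma 4, assume (2), $r\le r'+d$, and $\Lambda:=\sigma(1+u)-d(1+u-u')\ge0$. Then*

$$\bar s-2r\le d(\psi-\psi')+4\Lambda .$$

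**Proof** If $\sigma\le d$, apply Lemma 4 with $u'$ replaced by $u'-\Lambda/d=(1+u)(1-\sigma/d)\ge0$. The replacement changes $d\psi'$ by at most $\Lambda$.

Now let $\delta=\sigma-d>0$, so that $\Lambda=\delta(1+u)+du'$. If $r>1+d$, then $r'>1$, and the claim follows from $\bar s-2r<0$, $\psi\ge0$ and $\psi'\le u'$.

Otherwise put $\tilde r=\max\{r,1-d\}$. Then $|1-\tilde r|\le d$ and $0\le\tilde r-r\le\delta$. Lemma 4 applies to $(\tilde r,d,u)$ and $(r',\sigma',0)$, and gives

$$\bar s-2r-3\delta\le\min\{d,1+\tilde r\}-2\tilde r\le d\,\psi(\tilde r,d,u)-d\psi'+du'.$$

If $r>1$, then $\psi(\tilde r,d,u)=\psi$. If $r\le1$, Lemma 3(c) gives

$$d\big(\psi(\tilde r,d,u)-\psi\big)\le d(1-r)\Big(\frac1d-\frac1\sigma\Big)+\frac{du(\tilde r-r)}2\le\delta+\frac{u\delta}2 ,$$

since $1-r\le\sigma$, and since $\tilde r>r$ only when $d<1$. The total error is at most $4\delta+u\delta/2+du'\le4\Lambda$. ∎

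**Theorem 6 ($\mathrm{SVM}_1^{\Delta s}$)** *For every metric loss, every distribution $p$, every score vector $v$ and every prediction $\hat y$ of $v$,*

$$R(\hat y)\le2R^*+4\,(L(v)-L^*).$$

**Proof** Let $\sigma_y=\ell(v,y)/(1+u_y)$. Taking $\hat y$ in the maximum that defines $\ell(v,y)$ shows that $\sigma_y\ge s_y$. Together with (1) and the triangle inequality, this gives the first four conditions in (2) for every pair $y\ne y'$. The fifth follows from

$$\sigma'(1+u')=\ell(v,y')\ge d(1+u'-u)\ge d(1-u)(1+u').$$

We also have $r\le r'+d$, $\Lambda=\ell(v,y)-d(1+u-u')\ge0$, and $s\le\bar s$.

Define $\tilde v_y=v_y+\frac14\psi(r_y,\sigma_y,u_y)$. By Corollary 5,

$$d\,(1+\tilde v_{y'}-\tilde v_y)=\ell(v,y)-\Lambda+\tfrac d4(\psi'-\psi)\le\ell(v,y)-\tfrac14(s_y-2r_y).$$

The right side is nonnegative, because $\ell(v,y)\ge s_y$, and it does not depend on $y'$. It therefore bounds $\ell(\tilde v,y)$. Averaging over $y$ gives $L^*\le L(\tilde v)\le L(v)-\frac14(R(\hat y)-2R^*)$. ∎

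### 3.2 Quadratic Penalties

For $\mathrm{SVM}_2^{\Delta s}$ the bound depends on the loss. Let $A$ be the ratio of the largest to the smallest positive value of $\Delta$, and set

$$J(A)=\max\{j\in\mathbb N:\ j!\,(j+1)!\le4A\}.$$

By Stirling's formula, $J(A)=(\frac12+o(1))\ln A/\ln\ln A$ as $A\to\infty$.

For a pair $(y,y')$, put $m=1+u-u'$. Call the pair an *edge* if $d>0$, $m>0$ and $\ell(v,y)=dm^2$. On an edge we have $s(1+u)^2\le dm^2$ and $m\le1+u$. Consequently

$$s\le d,\qquad \frac s{dm}\le\min\{m,1/m\}.\tag{9}$$

The optimality conditions will reduce the problem to cycles of edges. We first bound the margin violations $m$ that such a cycle can contain.

**Lemma 7** *On a simple directed cycle of edges, let $\bar m$ be the largest value of $m$, and $\mu$ the largest value of $\min\{m,1/m\}$. Then $\mu\bar m\le\min\{k-1,\ J(A)+2\}$.*

**Proof** The values $m$ are positive and sum to the length of the cycle, which is at most $k$. If the same edge attains $\mu$ and $\bar m$, then $\mu\bar m\le1$. Otherwise $\mu\bar m\le\mu(k-\mu)\le k-1$, since $\mu\le1$.

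For the second bound, let $U$ be the largest value of $u$ on the cycle, and let $j=\lfloor U\rfloor$. As $\mu\bar m\le1+U<j+2$, it suffices to prove $j\le J(A)$. We may assume $j\ge1$. On every edge,

$$s'\ge d-s\ge s\,\frac{(1+u)^2-m^2}{m^2}=s\,u'\,\frac{1+u+m}{m^2}.$$

Suppose $u,u'\ge1$. Then $s/u$ is positive, and along the edge it is multiplied by at least $u(1+u+m)/m^2\ge2u/(1+u)\ge1$. If also $u'\ge u$, then $m\le1$ and the factor is at least $u(u+2)$. Every cycle has an edge with $u'\ge u$, so it must contain a point with $u<1$.

Consider the maximal stretch of points with $u\ge1$ that ends at a chosen point with $u=U$. Along an edge, $u$ increases by less than one. The stretch therefore starts with $u<2$, and for each $i=2,\dots,j$ it contains an edge with $i-1<u<i\le u'$. Comparing $s/u$ at its two ends gives

$$\frac Aj\ge\frac12\prod_{i=2}^j(i-1)(i+1)=\frac{(j-1)!\,(j+1)!}4 .$$

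Hence $j\le J(A)$. ∎

**Proposition 8 ($\mathrm{SVM}_2^{\Delta s}$)** *The risk ratio is at most $K=\min\{k,\ J(A)+3\}$.*

**Proof** Let $v$ minimize $L$. Each $\ell(\cdot,y)$ is a maximum of differentiable convex functions. So there are weights $\pi_{yy'}\ge0$, supported on pairs attaining these maxima, such that $\sum_{y'}\pi_{yy'}=p_y$ and the weighted gradients sum to zero. The last condition says that $f=\pi\,d\,m_+$ is a circulation on the edges.

A pair in the support of $\pi$ that is not an edge has $\ell(v,y)=0$, and hence $s_y=0$. Thus

$$R(\hat y)-KR^*\le\sum_{\text{edges}}f\,\frac{s-Kr}{dm}.$$

A nonnegative circulation is a nonnegative combination of simple cycles. It is therefore enough to fix one cycle and to prove, on each of its edges, the telescoping bound

$$\frac{s-Kr}{dm}\le\mu\,\big(\varphi(r)-\varphi(r')\big),\qquad\text{where }\ \varphi(r)=\frac{(1-r)_+}{1+r}.\tag{10}$$

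Here $\mu$ is as in Lemma 7. Note that $K\ge3$ and that $\varphi$ is nonincreasing.

If $s>Kr$, then (9) bounds the left side of (10) by $\mu(1-3r/s)$. By (1), $r<1$ and $\varphi(r)\ge1-2r/s$. Furthermore $r'\ge d-r\ge s-r\in(0,1]$, so

$$\varphi(r')\le\frac{1+r-s}{1+s-r}\le\frac rs .$$

The last inequality is equivalent to $(s-r)(s+r-1)\ge0$, which holds by (1). This proves (10).

If $s\le Kr$ and $r'\ge r$, then (10) holds by comparing signs.

Finally, let $r'<r$. From $s\le d\le r+r'$ and $m\le(K-1)/\mu$ we obtain

$$\frac{s-Kr}{dm}\le\frac1m\Big(1-\frac{Kr}{r+r'}\Big)\le-\frac{K-1}m\cdot\frac{r-r'}{r+r'}\le-\mu\,\frac{r-r'}{r+r'} .$$

It remains to check that $\varphi(r')-\varphi(r)\le(r-r')/(r+r')$. For $r\le1$ this is equivalent to $(1-r)(1-r')\ge0$. For $r'<1<r$ it follows from the case $r=1$, and for $r'\ge1$ the left side is zero. ∎

### 3.3 Lower Bounds

We begin with the optimality certificate that our examples use. Related cycle certificates for margin re-scaling appear in Fei and Luo (2026).

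Consider $\mathrm{SVM}_\nu^{\Delta s}$ and scores $v^\circ$. Let $f$ be a nonzero, nonnegative circulation on pairs with $d,m>0$ that attain the maximum in $\ell(v^\circ,y)$. Define

$$\pi_{yy'}=\frac{f_{yy'}}{d\,m^{\nu-1}},\qquad p_y=\sum_{y'}\pi_{yy'}.\tag{11}$$

The convex function $\sum\pi_{yy'}\Delta(y,y')(1+v_{y'}-v_y)_+^\nu$ is a lower bound on $L(v)$. At $v^\circ$ it equals $L$ and has zero gradient. Hence $v^\circ$ minimizes $L$, and the lower bound is tight at every minimizer. In particular, *each pair in the support of $f$ attains the maximum at every minimizer*. Normalizing $p$ changes neither minimizers nor ratios.

As a first example, let $\nu=2$, $\Delta(y_0,y_1)=1$ and $\Delta(y_0,y_2)=\Delta(y_1,y_2)=M>1$. Take $v^\circ=(0,0,M^{-1/2}-1)$ and a unit flow on $y_0\to y_1\to y_2\to y_0$. Then (11) gives $p=\big(1,\,M^{-1/2},\,1/(2M-\sqrt M)\big)$. The output $y_1$ is a prediction, and

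$$R(y_1)/R(y_0)\to3\qquad\text{as } M\to\infty.\tag{12}$$

The next construction uses rare outputs on many scales, and does not depend on ties.

**Proposition 9** *Let $\nu\in\{1,2\}$ and $0<\varepsilon\le\frac1{10}$, and let $N\ge3$ and $M\ge3N^2/\varepsilon^2$ be integers. Set*

$$z_0=0,\qquad z_1=1,\qquad z_i=-M^{i-1}\ \ (2\le i<N),\qquad z_N=M^{N+1}.$$

*Suppose that $\mathcal Y$ contains outputs $y_0,\dots,y_N$ with $\Delta(y_i,y_j)=|z_i-z_j|$. Then there is a distribution with $p_{y_0}\ge1-2\varepsilon$ such that, for $\mathrm{SVM}_\nu^{\Delta s}$, every prediction of every minimizer satisfies*

$$\hat y\ne y_0,\qquad R(\hat y)\ge(1-6\varepsilon)(1+N^{\nu-1})\,R^*>0 .$$

*For $\nu=1$, moreover, $L^*\ge(1-6\varepsilon)(N+1)R^*$.*

**Proof** Put $\theta=(M+1)^{-1/\nu}\le\varepsilon/N$. Define $v^\circ=-u$ by

$$u_1=0,\qquad u_i=1-\theta+(i-2)(1-\varepsilon)\ \ (2\le i\le N),\qquad u_0=(1+u_N)\big(1-(1-1/z_N)^{1/\nu}\big).$$

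Give all other outputs $u=N+1$, so that they do not affect $\ell(v^\circ,y_i)$. We have $u_0\le N/M^4$ and

$$(1-\varepsilon)N\le1+u_N-u_0\le1+u_N\le N.\tag{13}$$

Let $E_{ij}=|z_i-z_j|(1+u_i-u_j)_+^\nu$. We check that, for fixed $i$, it is largest at $j=i+1$ when $i<N$, and at both $j=0$ and $j=1$ when $i=N$. It vanishes for $j\ge\max\{i+2,3\}$. The remaining comparisons are these.

- For $i=0$, we have $u_0/\theta\le1/(3M)$, so $E_{02}=\frac M{M+1}(1+u_0/\theta)^\nu\le1\le E_{01}$.
- For $i=1$, we have $E_{10}\le1=E_{12}$.
- For $2\le i<N$ and $j<i$, we have $E_{ij}\le2|z_i|N^\nu\le(M-1)|z_i|\varepsilon^\nu\le E_{i,i+1}$.
- For $i=N$, the choice of $u_0$ gives $E_{N0}=E_{N1}$. For $2\le j<N$ we have $u_j\ge\frac12$, so $E_{Nj}/E_{N1}\le(1+\frac1M)(1-\frac1{2N})\le1$.

Send a unit flow along $1\to2\to\dots\to N$. Return $1-\varepsilon$ of it along $N\to0\to1$, and $\varepsilon$ along $N\to1$. Define $p$ by (11). Using (13), the unnormalized weights satisfy

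$$p_0\ge1-\varepsilon-u_0,\qquad p_1=\theta,\qquad p_i|z_i|\le\frac1{(M-1)\varepsilon}\le\frac\varepsilon{N^2}\ \ (2\le i<N),$$

$$N^{1-\nu}\le p_Nz_N\le(1+2\varepsilon)N^{1-\nu}.$$

The total weight outside $y_0$ is at most $\varepsilon$, so $y_0$ has probability at least $1-2\varepsilon$ after normalization. With the unnormalized weights,

$$0<R^*\le R(y_0)\le(1+4\varepsilon)N^{1-\nu}.$$

Now let $v$ be any minimizer and $\hat y$ any of its predictions. The pair $(y_N,y_1)$ attains the maximum in $\ell(v,y_N)$, so

$$\Delta(y_N,\hat y)\,(1+v_{\hat y}-v_{y_N})^\nu\le(z_N-1)\,(1+v_{y_1}-v_{y_N})_+^\nu .$$

Because $v_{\hat y}$ is the largest score, this forces $\Delta(y_N,\hat y)\le z_N-1$, and hence $\Delta(y_0,\hat y)\ge1$. Therefore

$$R(\hat y)\ge p_0\Delta(y_0,\hat y)+p_N\big(z_N-\Delta(y_0,\hat y)\big)\ge p_0-p_N+p_Nz_N\ge1-2\varepsilon+N^{1-\nu}.$$

Dividing by the bound on $R^*$ proves the first claim.

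For $\nu=1$, the score differences cancel around the circulation. Thus $L^*=\sum fm=\sum f=N+1-\varepsilon$, which proves the second claim. ∎

The conclusion about predictions does not depend on exact optimization. Let $y$ be an output with $\Delta(y_0,y)<1$. The minimum of $L$ over the polyhedron on which $y$ is a prediction is attained, and so it strictly exceeds $L^*$. Hence no sufficiently accurate solution predicts $y$. The gap also survives mixing $p$ with a sufficiently small uniform component, so zero probabilities are not essential either.

We can now state the worst case for all four formulations.

**Theorem 10** *For every $k\ge3$, the supremum of the risk ratio over all metric losses on $k$ outputs is as follows.*

| | Linear penalty | Quadratic penalty |
|---|:-:|:-:|
| Margin re-scaling | $2$ | $2$ |
| Slack re-scaling | $2$ | $k$ |

**Proof** The upper bounds are Propositions 1, 2 and 8 and Theorem 6.

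For the lower bound $2$, take the zero-one loss and $p=(\frac12,\frac12,0,\dots,0)$, as in the usual inconsistency examples (Liu, 2007). In every formulation the slacks of the first two outputs sum to at least two, so $v=0$ is optimal. The third output is then a prediction with risk $2R^*$.

The lower bound $k$ follows from (12) when $k=3$. When $k\ge4$, use Proposition 9 with $\nu=2$ and $N=k-1$, and let $\varepsilon\to0$. ∎

## 4. Specific Losses and Consequences

### 4.1 Label Sequences

The Hamming loss realizes the dependence on $A$ in Proposition 8, including the leading constant.

**Corollary 11** *Let $\Delta$ be the Hamming loss on $\Sigma^T$, where $\Sigma$ is a finite alphabet with at least two letters. As $T\to\infty$, the risk ratio of $\mathrm{SVM}_1^{\Delta s}$ tends to $2$, and that of $\mathrm{SVM}_2^{\Delta s}$ is*

$$\Big(\frac12+o(1)\Big)\frac{\ln T}{\ln\ln T}.$$

*Both lower bounds hold for every choice of minimizer and every tie-breaking rule.*

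**Proof** Since $A=T$, the upper bounds follow from Theorem 6 and Proposition 8.

The sequences $1^i0^{T-i}$ form an isometric copy of $\{0,\dots,T\}$, so Proposition 9 applies whenever $2M^{N+1}\le T$. Fix $\varepsilon$ and take $M=\lceil3N^2/\varepsilon^2\rceil$. Then $\ln(2M^{N+1})=(2+o(1))N\ln N$, so the largest admissible $N$ is $(\frac12+o(1))\ln T/\ln\ln T$. Finally, let $\varepsilon\to0$. ∎

In these examples one sequence has probability at least $1-2\varepsilon$. For such distributions $\mathrm{SVM}_1^{\Delta m}$ is Bayes optimal, by the dominant label result of Nowak-Vila et al. (2022). Tsochantaridis et al. (2005) point out that margin re-scaling can be dominated by remote competitors of the true output. Slack re-scaling has a complementary weakness: it can be dominated by remote outputs that are observed only rarely.

### 4.2 Taxonomies and Parse Trees

The height of the first common ancestor is a metric on the leaves of a tree taxonomy, and $A$ is at most the height of the tree.

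All parse trees in Chomsky normal form for a sentence of length $T$ have $2T-1$ labeled constituents. The loss $1-F_1$ is therefore proportional to the size of the symmetric difference of two constituent sets. It is a metric with $A\le2T-1$.

In both problems three formulations have risk ratio at most two, and the fourth has ratio at most $J(A)+3$. This bound grows slowly, and is at most $6$ for $A<720$. The divergence in Theorem 10 needs losses spread over many scales, so it is compatible with the good results that Tsochantaridis et al. (2005) report for $\mathrm{SVM}_2^{\Delta s}$ on short sentences.

### 4.3 Finite Samples

Theorem 6 holds for arbitrary scores, so it applies to trained discriminant functions $F=\langle\mathbf w,\Psi(\mathbf x,y)\rangle$. Let $\mathcal R(\mathbf w)$ and $\mathcal L(\mathbf w)$ be the overall risk and expected penalty. Let $\mathcal R^*$ and $\mathcal L^*$ be the averages of $R^*$ and $L^*$ over $\mathbf x$.

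**Corollary 12** *Suppose that $\Delta(y,y')\|\Psi(\mathbf x,y)-\Psi(\mathbf x,y')\|\le B$ for all $\mathbf x,y,y'$. Let $\hat{\mathbf w}$ solve $\mathrm{SVM}_1^{\Delta s}$, with objective $\frac12\|\mathbf w\|^2+\frac Cn\sum_i\xi_i$, on $n$ i.i.d. examples. Then*

$$\mathbb E\,\mathcal R(\hat{\mathbf w})\le2\mathcal R^*+4\inf_{\mathbf w}\Big\{\mathcal L(\mathbf w)-\mathcal L^*+\frac{\|\mathbf w\|^2}{2C}\Big\}+\frac{16CB^2}n .$$

**Proof** The penalty is convex and $B$-Lipschitz in $\mathbf w$. For such a penalty, the minimizer of its empirical mean plus $\lambda\|\mathbf w\|^2$ satisfies

$$\mathbb E\,\mathcal L(\hat{\mathbf w})\le\mathcal L(\mathbf w)+\lambda\|\mathbf w\|^2+\frac{2B^2}{\lambda n}$$

for every $\mathbf w$ (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8). Take $\lambda=1/(2C)$ and average Theorem 6 over $\mathbf x$. ∎

If the feature map is rich enough that $\inf_{\mathbf w}\mathcal L(\mathbf w)=\mathcal L^*$, then $C=\sqrt n$ gives a limiting expected risk of at most $2\mathcal R^*$. For a restricted feature map the approximation term remains, and we make no claim about its size.

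## 5. Conclusions

We determined the worst-case risk of the four loss-sensitive structured SVMs, relative to the Bayes risk, for metric losses and unrestricted scores. Both margin re-scaling programs and the linear slack re-scaling program have the same guarantee as the nearest neighbor rule. Their bounds extend to approximate solutions, with constants that do not depend on the output space. Quadratic slack re-scaling can lose a factor arbitrarily close to the number of outputs, and it loses an unbounded factor even for the Hamming loss. When slacks are re-scaled by a loss that spans many orders of magnitude, these results favor the linear penalty.
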